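\documentclass[reqno]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[left=1.25in, right=1.25in, top=.9in, bottom=.9in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand\vea{\ve a}
\newcommand\veb{\ve b}
\newcommand\vecc{\ve c}
\newcommand\ved{\ve d}
\newcommand\veg{\ve g}
\newcommand\veh{\ve h}
\newcommand\vep{\ve p}
\newcommand\ves{\ve s}
\newcommand\veu{\ve u}
\newcommand\vev{\ve v}
\newcommand\vex{\ve x}
\newcommand\vey{\ve y}
\newcommand\vez{\ve z}
\newcommand{\eoproof}{\hspace*{\fill} $\square$ \vspace{5pt}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}

\title{Redundant Constraints and the Length of Circuit Walks}
\author{Claude}
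\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
The circuits of a polyhedron depend on its representation: redundant inequalities, or a conversion to standard form, can create exponentially many new ones. For this reason, circuit diameters are usually studied for minimal representations. We ask how short circuit walks can become if any representation of polynomial size is allowed.

We show that every polytope with $f$ facets has a representation with $O(f^2)$ inequalities and circuit diameter at most two, whereas diameter one may require exponentially many inequalities. For monotone walks in a pointed rational polyhedron $P$, bounded or not, we add polynomially many combinations of two given inequalities and obtain the Hirsch bound $f-\dim(P)$. The same rows work for all right-hand sides and all objectives.

We then prove that the latter result is close to best possible. If the rows must serve all right-hand sides, no finite number of them improves the Hirsch bound in dimension $n$ by more than a factor $1-1/n$, or at all when $f\le 2n$. Even if they are tailored to one polytope, polynomially many rows cannot in general reduce the monotone circuit diameter below $\Omega(f/\log f)$.
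\end{abstract}

\section{Introduction}

Borgwardt, Finhold, and Hemmecke \cite{bfh-15} introduced the \textit{circuit diameter} of a polyhedron as a relaxation of its combinatorial diameter. A walk between two vertices is no longer confined to the edges. It may follow any \textit{circuit}, that is, any elementary vector in the sense of Rockafellar \cite{r-69} and Graver \cite{g-75}, provided that each step is as long as feasibility permits. Walks that improve a linear objective in every step are called \textit{monotone}. Their length is a lower bound on the number of iterations of any circuit augmentation scheme for linear programming.

Unlike edges, circuits are a property of a linear system rather than of the set it describes. Borgwardt and Viss \cite{bv-22} quantified this dependence by showing that a conversion to standard form can multiply the number of circuits by more than $2^n$. For circuit enumeration, the additional directions are pure overhead. For circuit walks, they are potential shortcuts. They are also cheap to access, since the polyhedral model of \cite{bv-22} has size polynomial in the number of constraints and variables, however many circuits there are. This leads to the question studied here:
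\begin{quote}
\textit{How short can the circuit walks in a polyhedron be made by choosing a suitable representation of polynomial size?}
\end{quote}
For polytopes with $f$ facets, the worst-case answer turns out to be two for unrestricted walks and, up to a logarithmic factor, linear in $f$ for monotone walks.

\subsection{Circuit Diameters}

The benchmark for a polyhedron $P$ with $f$ facets is the \textit{Hirsch bound} $h=f-\dim(P)$. Edge walks violate it in unbounded polyhedra \cite{kw-67}, under monotonicity \cite{t-80}, and in polytopes \cite{s-12}. Circuit walks satisfy it if steps may stop early \cite{bdf-16}. The Circuit Diameter Conjecture \cite{bfh-15} asserts the same for maximal steps, and a non-revisiting variant is considered in \cite{bsy-18}. Dadush et al.\ \cite{dknv-24} proved a bound that is polynomial in the size of the system and the logarithm of its \textit{circuit imbalance} \cite{env-22}, and Dadush, Kober, and Koh \cite{dkk-26} proved one in terms of straight line complexity. The best general bound in the literature, $O(h^2\log h)$, is due to Natura \cite{n-26} and covers monotone walks. In the other direction, there are polygons whose circuit diameter or monotone circuit diameter is linear in $f$ \cite{bns-25,bdf-16}.

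These upper bounds hold in every representation and do not benefit from a good one, while the lower bounds are for minimal representations. It is well known that redundant inequalities add circuits, and this is the usual reason for excluding them \cite{bb-24}. Indeed, $n-1$ additional inequalities turn any given direction into a circuit of a polytope in $\R^n$. Doing so for all pairs of vertices gives diameter one, at a cost that is exponential in general. We are not aware of earlier results on the trade-off between the size of a representation and its circuit diameter.

The closest line of work changes the polyhedron instead of its description. A pyramid over a polytope has combinatorial diameter at most two, and Kaibel and Kukharenko \cite{kk-23} construct small simple extensions with linear diameter. Borgwardt and Brugger \cite{bb-24} compare the circuits of a polyhedron with those of its extensions. However, a maximal step in an extension need not project to a maximal step, so short walks in an extension do not give short circuit walks in $P$.

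\subsection{Main Results}

We begin in Section~\ref{sec:representation} with walks that need not be monotone. Fix a vertex $\vep$ of a polytope $P=\{\vex\in\R^n\colon A\vex=\veb,\ B\vex\le\ved\}$, and let $s_i(\vep)$ be the slack of the row $B_i$ at $\vep$. We show that redundant inequalities with the left-hand sides
\begin{align*}
s_j(\vep)\,B_i-s_i(\vep)\,B_j
\end{align*}
turn the directions from $\vep$ to \textit{all} other vertices into circuits. Hence $\binom{h}{2}$ additional inequalities give circuit diameter at most two (Theorem~\ref{thm:two}). The same collapse occurs, for every pointed polyhedron, when the standard form conversion studied in \cite{bv-22} is applied to a suitable isomorphic copy (Corollary~\ref{cor:standard}).

These walks pass through a fixed vertex and are of no use for optimization. In Section~\ref{sec:hirsch}, we therefore turn to monotone walks and add the inequalities
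\begin{align*}
(B_j+\rho B_q)\vex\le d_j+\rho d_q
\end{align*}
for all pairs of rows and all $\rho$ in a grid of positive numbers. If $B$ has $m$ rows and the circuit imbalance is $\kappa$, this takes $O(m^2n\log(2n\kappa))$ inequalities, which is polynomial in the encoding length of $A$ and $B$. In the resulting representation, any two vertices are joined by a non-revisiting circuit walk, and the monotone circuit diameter is at most $f-\dim(P)$ (Theorem~\ref{thm:hirsch}). The new rows do not depend on the right-hand side or the objective, and $P$ may be unbounded.

In Section~\ref{sec:limits}, we prove lower bounds that hold for every choice of redundant inequalities. If the rows are chosen before the right-hand side, as they are in Theorem~\ref{thm:hirsch}, then no finite number of them guarantees a circuit diameter below
\begin{align*}
f-n+2-\lceil f/n\rceil
\end{align*}
for $n$-dimensional polytopes with $f$ facets (Theorem~\ref{thm:universal}). This number equals the Hirsch bound for $f\le 2n$ and always exceeds $(1-1/n)(f-n)$. If the rows are chosen for one particular polytope, then circuit diameter one may still require $2^{n-1}$ of them (Proposition~\ref{prop:one}). Moreover, there are polytopes of polynomial encoding length for which every representation with $M$ inequalities has monotone circuit diameter $\Omega(f/\log M)$ (Theorem~\ref{thm:monotone}).

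Our upper bounds rely on redundancy and do not decide the Circuit Diameter Conjecture for minimal representations. We also leave two quantitative gaps. One is the logarithmic factor between Theorems~\ref{thm:hirsch} and~\ref{thm:monotone}. The other is the number of additional inequalities needed for diameter two, which we place between $\Omega(f)$ (Proposition~\ref{prop:linear}) and $O(f^2)$.

\section{Circuit Walks and Redundant Representations}\label{sec:representation}

A \textit{representation} of a nonempty polyhedron $P\subseteq\R^n$ is a system $A\vex=\veb$, $B\vex\le\ved$ whose solution set is $P$. All of our polyhedra are pointed, so $\rank\binom AB=n$. We write $B_1,\dots,B_m$ for the rows of $B$ and
\begin{align*}
s_i(\vex):=d_i-B_i\vex
\end{align*}
for the slacks. Row $i$ is \textit{tight} at $\vex$ if $s_i(\vex)=0$. A representation is \textit{minimal} if its inequalities define pairwise distinct facets of $P$.

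\begin{definition}\label{def:walks}
A \emph{circuit direction} of $(A,B)$ is a vector $\veg\in\ker(A)\setminus\{\ve0\}$ for which $\supp(B\veg)$ is inclusion-minimal among all such vectors. A \emph{circuit walk} of length $t$ is a sequence $\vex_0,\dots,\vex_t\in P$ with $\vex_r=\vex_{r-1}+\alpha_r\veg_r$, where $\veg_r$ is a circuit direction and $\alpha_r>0$ is the largest step length for which the point remains in $P$. The walk is \emph{$\vecc$-monotone} if $\vecc^T\vex_0>\dots>\vecc^T\vex_t$.
\end{definition}

The \textit{circuit diameter} of a representation is the least $D$ such that from every vertex to every other vertex there is a circuit walk of length at most $D$. Its \textit{monotone circuit diameter} is the least $D$ such that, for every $\vecc$ whose minimum over $P$ is attained, there is a $\vecc$-monotone circuit walk of length at most $D$ from every vertex to a minimizer. Each vertex is the unique minimizer of some objective, so the first quantity never exceeds the second. A step in direction $\veg$ is \textit{blocked} by row $i$ if $B_i\veg>0$ and row $i$ is tight at the end of the step. A feasible step is maximal exactly if some row blocks it.

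We use the following test for circuit directions.

\begin{lemma}[\cite{bv-22,kps-19}]\label{lem:rank}
A vector $\veg\in\ker(A)\setminus\{\ve0\}$ is a circuit direction of $(A,B)$ if and only if the matrix formed by $A$ and all rows $B_i$ with $B_i\veg=0$ has rank $n-1$.
\end{lemma}

\noindent In particular, there are finitely many circuit directions up to scaling, and appending rows to $B$ never destroys one. Redundant inequalities therefore preserve all circuit walks.

\subsection{A Representation with Circuit Diameter Two}

Fix a vertex $\vep$ of $P$ and let $J:=\{i\colon s_i(\vep)>0\}$. For $i<j$ in $J$, define the row
\begin{align*}
H_{ij}:=s_j(\vep)\,B_i-s_i(\vep)\,B_j .
\end{align*}
For every $I\subseteq\{1,\dots,m\}$ and $\vey\in\R^n$, we then have
\begin{align}\label{eq:sync}
\left.\begin{array}{ll}
B_i\vey=0 &\text{ for all } i\in I\setminus J,\\
H_{ij}\vey=0 &\text{ for all } i<j \text{ in } I\cap J
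\end{array}\right\}
\iff
\exists\,\lambda\in\R\ \ \forall\, i\in I\colon\ B_i\vey=\lambda s_i(\vep).
\end{align}
On the way from $\vep$ to another vertex, all slacks that end at zero shrink at the same relative rate. The rows $H_{ij}$ express this by homogeneous equations, each of which involves only two slacks. One can view them as the result of eliminating the extra variable $\lambda$ from a homogenization of $P$; homogenizations are also used to produce circuits in \cite{bb-24}.

\begin{theorem}\label{thm:two}
Every polytope $P$ with $f$ facets has a representation with at most $f+\binom{f-\dim(P)}{2}$ inequalities whose circuit diameter is at most two.
\end{theorem}

\begin{proof}
Start from a minimal representation. The vertex $\vep$ lies on at least $\dim(P)$ facets, so $|J|\le f-\dim(P)$. Since $P$ is bounded, we can add a redundant inequality $H_{ij}\vex\le\beta_{ij}$ for each pair $i<j$ in $J$.

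Let $\vev\ne\vep$ be a vertex, let $I$ be the set of original rows that are tight at $\vev$, and put $\veg:=\vev-\vep$. Then $B_i\veg=s_i(\vep)$ for $i\in I$, so all rows on the left of \eqref{eq:sync} vanish on $\veg$. Suppose that they also vanish on some $\vey\in\ker(A)$. By \eqref{eq:sync}, there is a $\lambda$ with $B_i(\vey-\lambda\veg)=0$ for all $i\in I$. As $\vev$ is a vertex, this forces $\vey=\lambda\veg$. By Lemma~\ref{lem:rank}, $\pm\veg$ are circuit directions of the new representation.

A step that ends at a vertex is maximal, because a vertex is not interior to any segment in $P$. Hence we can walk from any vertex to $\vep$, and from $\vep$ to any vertex, in at most one step each.
\eoproof\end{proof}

\subsection{Circuit Diameter Two via Standard Form}

If $P$ is unbounded, then $H_{ij}\vex$ may be unbounded in both directions, and no inequality with this left-hand side is valid. The standard form conversion of \cite{bv-22} has no such restriction. It writes every variable as a difference of two nonnegative variables and gives every inequality a slack variable. In the resulting system, the circuit directions are the support-minimal nonzero vectors in the kernel of the equations.

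Translate $P$ so that $\vep=\ve0$. Then $\veb=\ve0$ and $s_i(\vep)=d_i$. With $H$ denoting the matrix with rows $H_{ij}$, let
\begin{align*}
\widehat P:=\{(\vex,\vez)\colon A\vex=\ve0,\ \vez=H\vex,\ B\vex\le\ved\}.
\end{align*}
This is a copy of $P$ with at most $\binom m2$ additional variables. The map $\vex\mapsto(\vex,H\vex)$ identifies the circuit walks of $P$ and $\widehat P$, so any change in the diameter is caused by the conversion alone.

\begin{corollary}\label{cor:standard}
For every pointed polyhedron $P$, the standard form conversion of $\widehat P$ has circuit diameter at most two.
\end{corollary}

\begin{proof}
The converted system has the nonnegative variables $(\vex^+,\vex^-,\vez^+,\vez^-,\ves)$ and the equations
\begin{align*}
A(\vex^+-\vex^-)=\ve0,\qquad \vez^+-\vez^-=H(\vex^+-\vex^-),\qquad B(\vex^+-\vex^-)+\ves=\ved .
\end{align*}
The point $\vep'=(\ve0,\ve0,\ve0,\ve0,\ved)$ is a vertex. As before, it suffices to show that $\veg':=\vev'-\vep'$ is a circuit direction for every other vertex $\vev'$. Let $\vey'$ be a kernel vector with $\supp(\vey')\subseteq\supp(\veg')$. Write $\veg$ and $\vey$ for the values of $\vex^+-\vex^-$ at $\veg'$ and $\vey'$, and let $I$ index the slack variables that vanish at $\vev'$. Then $B_i\veg=d_i$ for $i\in I$.

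For $i\in I\setminus J$, the $s_i$-coordinate of $\veg'$ is zero, so $B_i\vey=0$. For $i<j$ in $I\cap J$, we have $H_{ij}\veg=0$, so $z_{ij}^+=z_{ij}^-$ at $\vev'$. These two coordinates cannot both be positive at a vertex. Hence both vanish in $\veg'$, and $H_{ij}\vey=0$. By \eqref{eq:sync}, there is a $\lambda$ with $B_i\vey=\lambda B_i\veg$ for all $i\in I$. The kernel vector $\vey'-\lambda\veg'$ thus vanishes in every coordinate in which the vertex $\vev'$ does, and so it is zero.
\eoproof\end{proof}

\section{A Representation that Satisfies the Monotone Hirsch Bound}\label{sec:hirsch}

In this section, we construct additional rows from $A$ and $B$ alone. Our tool is the decomposition of a vector into sign-compatible circuits. We write $\veh\sqsubseteq_B\vez$ if, for each $i$, the number $B_i\veh$ lies in the closed interval between $0$ and $B_i\vez$.

\begin{proposition}[\cite{bv-22,g-75}]\label{prop:sum}
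Every $\vez\in\ker(A)\setminus\{\ve0\}$ is a sum of at most $n$ circuit directions $\veh$ of $(A,B)$ with $\veh\sqsubseteq_B\vez$. For rational data, such a \emph{sign-compatible sum} can be computed in polynomial time.
\end{proposition}

\noindent Every partial sum $\vez'$ of a sign-compatible sum again satisfies $\vez'\sqsubseteq_B\vez$.

Let $\kappa\ge1$ be any number such that $|B_i\veg|\le\kappa|B_j\veg|$ for all circuit directions $\veg$ of $(A,B)$ and all $i,j$ with $B_j\veg\ne0$. The least such number is the circuit imbalance \cite{env-22}. For rational data, Cramer's rule provides a choice for which $\log\kappa$ is polynomial in the encoding length. If $\binom AB$ is totally unimodular, one may take $\kappa=1$. Define
\begin{align*}
\gamma:=1+\frac1{3n},\qquad
R:=\{a\,2^e\colon a,e\in\Z,\ 3n\le a<6n\}\cap\left[\frac1{4n^2\kappa},\,2\kappa\right].
\end{align*}
Consecutive numbers of the form $a2^e$ differ by a factor of at most $\gamma$, so
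\begin{align}\label{eq:grid}
R\cap[\rho_0,\gamma\rho_0]\ne\emptyset\qquad\text{whenever}\qquad \frac1{4n^2\kappa}\le\rho_0\le\kappa .
\end{align}
Each value of $a$ contributes at most $1+\log_2(8n^2\kappa^2)$ elements, so $|R|\le 6n\log_2(4n\kappa)$.

\begin{definition}\label{def:refined}
The \emph{refined representation} $A\vex=\veb$, $\bar B\vex\le\bar\ved$ is obtained from $A\vex=\veb$, $B\vex\le\ved$ by adding
\begin{align*}
(B_j+\rho B_q)\vex\le d_j+\rho d_q\qquad\text{for all } j\ne q \text{ and all } \rho\in R.
\end{align*}
\end{definition}

\noindent The new inequalities are redundant for every right-hand side. In the rest of this section, row indices and slacks always refer to the original matrix $B$.

\subsection{Circuits with Small Overshoot}

Suppose that we want to move by a vector $\vez$ and thereby make row $q$ tight. Some term of a sign-compatible sum for $\vez$ accounts for a $1/n$ fraction of $B_q\vez$. Scaling this term until it accounts for all of $B_q\vez$ can change the other slacks by $n$ times the intended amounts. In the refined representation, the factor drops to $1+1/n$ for those slacks that are meant to increase.

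\begin{lemma}\label{lem:overshoot}
Let $\vez\in\ker(A)$ and $B_q\vez>0$. There are a circuit direction $\veg$ of $(A,\bar B)$ and numbers $\theta_1,\dots,\theta_m$ with $B_j\veg=\theta_jB_j\vez$ for all $j$, such that
\begin{enumerate}[(i)]
\item $\theta_q=1$,
\item $0\le\theta_j<n+1$ for all $j$, and
\item $\theta_j\le1+1/n$ for all $j$ with $B_j\vez<0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Scale $\vez$ so that $B_q\vez=1$, and write it as a sign-compatible sum for $(A,B)$. Discard the terms $\veh$ with $B_q\veh<1/(4n^2)$, and let $\vez'$ be the sum of the remaining terms. Then $\vez'\sqsubseteq_B\vez$, and $\beta:=B_q\vez'$ satisfies $1-1/(4n)\le\beta\le1$. In particular, $1/\beta\le\gamma$.

Now write $\vez'$ as a sign-compatible sum for $(A,\bar B)$. One of its terms, say $\veh^*$, satisfies $B_q\veh^*\ge\beta/n$. Put $\veg:=\veh^*/(B_q\veh^*)$, which gives (i). Since $\veh^*\sqsubseteq_B\vez'\sqsubseteq_B\vez$, we can write $B_j\veg=\theta_jB_j\vez$ with
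\begin{align*}
0\le\theta_j\le n/\beta\le n\gamma<n+1 .
\end{align*}
This gives (ii).

For (iii), let $B_j\vez<0$. If $B_j\vez'=0$, then $\theta_j=0$. Otherwise, consider $\rho_0:=-B_j\vez'/\beta>0$. Each term $\veh$ retained from the first sum satisfies $|B_j\veh|\le\kappa B_q\veh$, and summing these inequalities yields $\rho_0\le\kappa$. At least one retained term has $B_j\veh\ne0$, and for this term
\begin{align*}
\rho_0\ge|B_j\vez'|\ge|B_j\veh|\ge\frac{B_q\veh}{\kappa}\ge\frac1{4n^2\kappa}.
\end{align*}
By \eqref{eq:grid}, there is a $\rho\in R$ with $\rho_0\le\rho\le\gamma\rho_0$. The row $B_j+\rho B_q$ of $\bar B$ takes the value $(\rho-\rho_0)\beta\ge0$ on $\vez'$. Since $\veh^*\sqsubseteq_{\bar B}\vez'$, it is also nonnegative on $\veg$. Therefore
\begin{align*}
-B_j\veg\le\rho\le\frac{\gamma}{\beta}\,|B_j\vez'|\le\gamma^2|B_j\vez|\le\left(1+\frac1n\right)|B_j\vez| ,
\end{align*}
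as claimed.
\eoproof\end{proof}

\subsection{Constructing Non-revisiting Circuit Walks}

Algorithm~\ref{alg:walk} walks to a target vertex $\vev$ by taking maximal steps along the directions from Lemma~\ref{lem:overshoot}.

\begin{algorithm}[h]
\caption{Circuit Walks in the Refined Representation}\label{alg:walk}
\begin{algorithmic}[1]
\Procedure{RefinedWalk}{$A,B,\ved,\veu,\vev$}\Comment{Walks from vertex $\veu$ to vertex $\vev$}
\State $\vex\gets\veu$
\While{$\vex\ne\vev$}
\State $q\gets$ any index with $s_q(\vev)=0<s_q(\vex)$
\State Write $\vev-\vex$ as a sign-compatible sum for $(A,B)$
\State $\vez'\gets$ the sum of the terms $\veh$ with $B_q\veh\ge s_q(\vex)/(4n^2)$
\State Write $\vez'$ as a sign-compatible sum for $(A,\bar B)$
\State $\veh^*\gets$ a term of this sum that maximizes $B_q\veh^*$
\State $\vex\gets$ the endpoint of the maximal step from $\vex$ in direction $\veh^*$
\EndWhile
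\EndProcedure
\end{algorithmic}
\end{algorithm}

An index $q$ exists whenever $\vex\ne\vev$, because $\vev$ is the only point of $P$ at which all rows that are tight at $\vev$ are tight. For the analysis, call row $j$ \textit{trapped} at $\vex$ if
\begin{align*}
s_j(\vex)\le\left(1+\frac1n\right)s_j(\vev).
\end{align*}
Stepping along a sign-compatible term of $\vev-\vex$ and tracking trapped slacks are ideas from \cite{dknv-24,n-26}. There, the factor in the definition grows with the size of the system, and trapped slacks can block further steps. With the factor $1+1/n$, they cannot.

\begin{lemma}\label{lem:trapped}
Each iteration of Algorithm~\ref{alg:walk} takes a step of positive, finite length from $\vex$ to a point $\vex'$. If row $j$ is trapped at $\vex$, then it is trapped at $\vex'$, and it is tight at $\vex'$ only if it was tight at $\vex$.
\end{lemma}

\begin{proof}
The step direction is a positive multiple of the vector $\veg$ from Lemma~\ref{lem:overshoot} for $\vez=\vev-\vex$. Since $B_j\vez=s_j(\vex)-s_j(\vev)$, we have
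\begin{align}\label{eq:slack}
s_j(\vex+\alpha\veg)=s_j(\vex)+\alpha\theta_j\bigl(s_j(\vev)-s_j(\vex)\bigr).
\end{align}
No slack that is zero at $\vex$ decreases, and $s_q$ reaches zero at $\alpha=1$. Hence $\vex'=\vex+\alpha\veg$ with $0<\alpha\le1$.

Let row $j$ be trapped at $\vex$. If $s_j(\vex)\le s_j(\vev)$, then \eqref{eq:slack} and property (iii) give
\begin{align*}
s_j(\vex)\le s_j(\vex')\le s_j(\vex)+\left(1+\frac1n\right)\bigl(s_j(\vev)-s_j(\vex)\bigr)\le\left(1+\frac1n\right)s_j(\vev).
\end{align*}
If $s_j(\vex)>s_j(\vev)$, then \eqref{eq:slack} and property (ii) give
\begin{align*}
s_j(\vex)\ge s_j(\vex')>s_j(\vex)-(n+1)\bigl(s_j(\vex)-s_j(\vev)\bigr)=(n+1)s_j(\vev)-ns_j(\vex)\ge0 .
\end{align*}
In either case, both claims about row $j$ follow.
\eoproof\end{proof}

A walk is \textit{non-revisiting} if it never returns to a facet that it has left.

\begin{theorem}\label{thm:hirsch}
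Let $\rank\binom AB=n$. The refined representation has at most $m+6m^2n\log_2(4n\kappa)$ inequalities. For all $\veb$ and $\ved$ such that $P=\{\vex\in\R^n\colon A\vex=\veb,\ B\vex\le\ved\}$ is nonempty, it has the following properties, where $f$ is the number of facets of $P$.
\begin{enumerate}
\item Any two vertices are joined by a non-revisiting circuit walk of length at most $f-\dim(P)$.
\item The monotone circuit diameter is at most $f-\dim(P)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The number of inequalities follows from the bound on $|R|$. Run Algorithm~\ref{alg:walk} from $\veu$ to $\vev$. A tight row is trapped. By Lemma~\ref{lem:trapped}, it stays trapped from then on, and once its slack is positive it never becomes tight again. Every facet is defined by a row of $B$, so the walk is non-revisiting.

Each maximal step ends on a facet that does not contain the starting point of that step. Since the walk is non-revisiting, this facet contains no earlier point of the walk. At least $\dim(P)$ facets contain $\veu$, so the algorithm reaches $\vev$ after at most $f-\dim(P)$ steps. This holds for every choice of the indices $q$.

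Now let $\vecc$ attain its minimum over $P$, let $\vev$ be an optimal vertex, and put $N:=\{i\colon s_i(\vev)=0\}$. By linear programming duality, there are $\lambda_i\ge0$ such that
\begin{align*}
\vecc^T\vex-\vecc^T\vev=\sum_{i\in N}\lambda_is_i(\vex)\qquad\text{for all }\vex\in P.
\end{align*}
As long as $\vex$ is not optimal, choose $q\in N$ with $\lambda_qs_q(\vex)>0$. By \eqref{eq:slack}, the step strictly decreases $s_q$ and increases no $s_i$ with $i\in N$. The walk is therefore $\vecc$-monotone until it first reaches a minimizer.
\eoproof\end{proof}

For rational data and $\kappa$ chosen by Cramer's rule, the refined representation can be written down in polynomial time. Given $\veu$ and $\vev$, Algorithm~\ref{alg:walk} also runs in polynomial time. Indeed, each step projects $\vex$ along a circuit of $(A,\bar B)$ onto a hyperplane $B_i\vex=d_i$, and a composition of at most $m$ such affine maps has polynomial encoding length. For a polytope, the rows from Theorems~\ref{thm:two} and~\ref{thm:hirsch} can be combined into one representation that has both guarantees.

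\section{Limits of Redundant Representations}\label{sec:limits}

We now consider arbitrary additional rows. In Section~\ref{sec:universal}, they may depend only on the constraint matrix, but their number is unrestricted. In Section~\ref{sec:tailored}, they may depend on the polytope, and we bound their number from below.

\subsection{Rows that Serve All Right-hand Sides}\label{sec:universal}

We use repeated truncations of a simplex, the classical examples for the combinatorial diameter \cite{k-64}. As with the polygons in \cite{bns-25,bdf-16}, the facets are nested at smaller and smaller scales.

Let $f>n\ge2$ and write $I_j:=\{j-n+1,\dots,j\}$. Define $B\in\Z^{f\times n}$ by
\begin{align*}
B_i:=-\ve e_i^T\ \ (i\le n),\qquad B_{n+1}:=(1,\dots,1),\qquad B_{j+1}:=\sum_{i\in I_j}B_i\ \ (n<j<f).
\end{align*}
By induction, the rows indexed by $I_j$ are linearly independent for $n\le j\le f$. For a right-hand side $\ved$, let $\vep_j$ be the point at which these rows are tight, and let $P_j$ be the polyhedron given by the first $j$ inequalities.

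If $d_1,\dots,d_{n+1}>0$, then $P_{n+1}$ is a simplex having $\vep_n$ and $\vep_{n+1}$ among its vertices. For $n<j<f$, put $d_{j+1}:=\sum_{i\in I_j}d_i-\delta_j$ with $\delta_j>0$ sufficiently small. Then inequality $j+1$ cuts a small closed simplex $\Delta_j$ off the simple polytope $P_j$ at its vertex $\vep_j$, and $\vep_{j+1}$ is one of the new vertices. We call $P_f$ a \textit{truncation polytope}. It is simple, has $f$ facets, and has the vertices $\vep_n$ and $\vep_f$.

\begin{theorem}\label{thm:universal}
Let $\widetilde B$ arise from the above matrix $B$ by appending any finite number of rows. There is a rational $\ved$ such that $P=\{\vex\colon B\vex\le\ved\}$ is an $n$-dimensional polytope with $f$ facets, and every representation of $P$ with inequality matrix $\widetilde B$ has circuit diameter at least $f-n+2-\lceil f/n\rceil$.
\end{theorem}

\begin{proof}
Let $G$ be the finite set of circuit directions of $\widetilde B$ of unit length. A \textit{pattern} is a sequence $\pi=((\veg_1,i_1),\dots,(\veg_t,i_t))$ with $0\le t\le f$, $\veg_r\in G$, $i_r\le f$, and $B_{i_r}\veg_r\ne0$. Let $\vex_\pi$ be the point obtained from $\vep_n$ by moving parallel to $\veg_r$ onto the hyperplane $B_{i_r}\vex=d_{i_r}$ for $r=1,\dots,t$, regardless of feasibility. This point is a linear function of $\ved$ that depends only on the entries indexed by
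\begin{align*}
S_\pi:=\{1,\dots,n\}\cup\{i_1,\dots,i_t\}.
\end{align*}
We will choose $\ved$ so that, for all patterns $\pi$, all $\veg\in G$, and all $n<j\le f$,
\begin{align}
\vep_j&\notin\vex_\pi+\R\veg &&\text{if } |I_j\setminus S_\pi|\ge2,\label{eq:generic1}\\
\vep_f&\ne\vex_\pi &&\text{if } I_f\not\subseteq S_\pi.\label{eq:generic2}
\end{align}
Varying the entries of $\ved$ indexed by $I_j\setminus S_\pi$ fixes $\vex_\pi$ and moves $\vep_j$ through an affine space of dimension $|I_j\setminus S_\pi|$. Each of these finitely many conditions therefore fails only on a proper linear subspace of $\R^f$. It suffices to keep finitely many nonzero linear forms from vanishing at $\ved$. If $d_1,d_2,\dots$ are chosen in order, this excludes finitely many values for each entry.

Choose positive rationals $d_1,\dots,d_{n+1}$ accordingly. Suppose that $d_1,\dots,d_j$ have been chosen, where $n<j<f$. They determine the finitely many lines $\vex_\pi+\R\veg$ with $S_\pi\subseteq\{1,\dots,j\}$ and $\veg\in G$. Let $U_j$ be an open ball around $\vep_j$ that meets only those of these lines that contain $\vep_j$. If $j>n+1$, we also require $U_j\subseteq U_{j-1}$; this is possible because $\vep_j\in\Delta_{j-1}\subset U_{j-1}$. Then choose a rational $d_{j+1}$ that avoids the excluded values and truncates $\vep_j$ with $\Delta_j\subset U_j$. In the resulting polytope $P=P_f$, every facet with index greater than $j$ lies in $U_j$.

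Consider a circuit walk from $\vep_n$ to $\vep_f$ of length $t$. We may assume $t\le f$. Selecting a blocking row of $B$ for each step gives a pattern $\pi$ with $\vex_\pi=\vep_f$. By \eqref{eq:generic2}, $I_f\subseteq S_\pi$.

Let $n<j<f$. Since $f\in S_\pi$, there is a first step whose selected row has index greater than $j$. This step starts at $\vex_{\pi'}$ for a prefix $\pi'$ of $\pi$ with $S_{\pi'}\subseteq\{1,\dots,j\}$, and it ends in $U_j$. Its line therefore contains $\vep_j$. By \eqref{eq:generic1}, at most one index of $I_j$ is missing from $S_{\pi'}$, and hence from $S_\pi$.

It follows that the indices missing from $S_\pi$ lie in $\{n+1,\dots,f-n\}$ and differ pairwise by at least $n$. There are at most $\lceil f/n\rceil-2$ of them, so $t\ge|S_\pi|-n\ge f-n+2-\lceil f/n\rceil$.
\eoproof\end{proof}

\subsection{Rows Tailored to One Polytope}\label{sec:tailored}

A representation with $M$ inequalities can have exponentially many circuits, and Theorem~\ref{thm:two} exploits this. Within any one plane, however, it has few.

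\begin{lemma}\label{lem:plane}
Consider a representation with $M$ inequalities of a full-dimensional polytope in $\R^n$. The circuit directions in any two-dimensional subspace $W\subseteq\R^n$ span at most $M$ different lines.
\end{lemma}

\begin{proof}
The representation has no nontrivial equations. Let $\veg\in W$ be a circuit direction. By Lemma~\ref{lem:rank}, some row that vanishes on $\veg$ does not vanish on all of $W$. The line $\R\veg$ is the intersection of $W$ with the kernel of this row.
\eoproof\end{proof}

\subsubsection{Circuit Diameters One and Two}

By Lemma~\ref{lem:plane}, parallel two-dimensional faces have to share a small set of directions. This shows that the diameter in Theorem~\ref{thm:two} is optimal.

\begin{proposition}\label{prop:one}
For each $n\ge2$, there is an $n$-dimensional polytope with $2n$ facets for which every representation with circuit diameter one has at least $2^{n-1}$ inequalities.
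\end{proposition}

\begin{proof}
Take the combinatorial cube
\begin{align*}
\Bigl\{(\xi,\eta,\vey)\colon \vey\in[0,1]^{n-2},\ 0\le\xi\le1,\ 0\le\eta\le1+\sum_{i=1}^{n-2}2^{i-1}y_i\Bigr\}.
\end{align*}
Fixing $\vey\in\{0,1\}^{n-2}$ gives rectangular faces whose diagonals have the directions $(1,\pm\ell,\ve0)$ for $\ell=1,\dots,2^{n-2}$. All of these must be circuit directions, and Lemma~\ref{lem:plane} applies.
\eoproof\end{proof}

For diameter two, the number of additional inequalities has to grow at least linearly with $f$, even in dimension three. The following example has irrational right-hand sides.

\begin{proposition}\label{prop:linear}
For each positive multiple $f$ of $8$, there is a three-dimensional polytope with $f$ facets for which every representation with circuit diameter at most two has at least $f+f/16$ inequalities.
\end{proposition}

\begin{proof}
Take a truncation polytope with $n=3$ and algebraically independent $d_1,\dots,d_f$. For $0\le\ell<f/4$, the facets $4\ell+1$, $4\ell+2$, and $4\ell+4$ meet in a vertex. Group these vertices into $f/8$ pairs.

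A representation with $f+r$ inequalities consists of multiples of the rows of $B$ and of $r$ further rows. After scaling each nonzero row so that one of its entries is $\pm1$, the entries of all rows generate a field $\mathbb K$ of transcendence degree at most $2r$. By Lemma~\ref{lem:rank}, every circuit direction is a multiple of a vector in $\mathbb K^3$.

If a pair $\veu,\vev$ is joined by at most two steps, then $\vea^T(\vev-\veu)=0$ for some nonzero $\vea\in\mathbb K^3$. This is a nontrivial $\mathbb K$-linear relation among the six entries of $\ved$ that determine $\veu$ and $\vev$. Different pairs involve disjoint sets of entries. Hence $\mathbb K(d_1,\dots,d_f)$ has transcendence degree at most $2r+f-f/8$. As this degree is at least $f$, we obtain $r\ge f/16$.
\eoproof\end{proof}

\subsubsection{Monotone Circuit Walks}

An objective function can confine a monotone walk to a face. We construct a polytope with $2^k$ parallel two-dimensional faces, in each of which the position of the lowest vertex encodes a different string of $k$ bits. A step within such a face can be described with $O(\log M)$ bits, and we show that a walk to the lowest vertex nearly determines the string.

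Let $w_j:=4^{-j}$ and $\xi_j(\vey):=\sum_{i=1}^jw_iy_i$ for $j=0,\dots,k$. Define
\begin{align*}
Q_k:=\{(\xi,\eta,\vey)\in\R^2\times[0,1]^k\colon\ \eta\le1,\ \ \eta\ge2w_j|\xi-\xi_j(\vey)|-w_j^2\ \text{ for } j=0,\dots,k\}.
\end{align*}
We call the two linear inequalities for a given $j$ the inequalities of \textit{level} $j$. The set $Q_k$ is a full-dimensional polytope in $\R^{k+2}$. It is described by $4k+3$ inequalities whose coefficients have $O(k)$ bits.

For $\sigma\in\{0,1\}^k$, let $F_\sigma$ be the face on which $\vey=\sigma$. We identify it with a polygon in the $(\xi,\eta)$-plane and abbreviate $\xi_j=\xi_j(\sigma)$. Note that
\begin{align}\label{eq:tail}
0\le\xi_i-\xi_j\le w_j/3\qquad\text{for } i\ge j.
\end{align}
The point $\veu_\sigma:=(1,1)$ is a vertex of $F_\sigma$. The point $\vev_\sigma:=(\xi_k,-w_k^2)$ belongs to $F_\sigma$, since for $j<k$ the right-hand side of level $j$ is at most $-w_j^2/3\le-w_k^2$ at this point. By level $k$, it is the unique minimizer of $\eta$ on $F_\sigma$.

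The \textit{depth} of a point $(\xi,\eta)\in F_\sigma$ is the largest $j\le k$ with $\eta\le w_j^2$. Thus $\veu_\sigma$ has depth $0$ and $\vev_\sigma$ has depth $k$. The next lemma says that a point is not affected by levels well beyond its depth, and that a step which gains much depth must be aimed accurately.

\begin{lemma}\label{lem:depth}
Let $(\xi,\eta)\in F_\sigma$ have depth $j$.
\begin{enumerate}[(i)]
\item No inequality of a level $i\ge j+3$ is tight at $(\xi,\eta)$.
\item If $(\xi',\eta')\in F_\sigma$ has depth $j'\ge j+2$, then the line through the two points meets the $\xi$-axis in a point $(\zeta,0)$ with $|\zeta-\xi_{j'}|<4w_{j'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For any point $(\tilde\xi,\tilde\eta)\in F_\sigma$ of depth at least $\ell$, level $\ell$ gives
\begin{align}\label{eq:box}
|\tilde\xi-\xi_\ell|\le w_\ell\qquad\text{and}\qquad|\tilde\eta|\le w_\ell^2 .
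\end{align}
In both parts we may assume $j<k$, so that $\eta>w_{j+1}^2$.

For (i), \eqref{eq:tail} and \eqref{eq:box} give $|\xi-\xi_i|\le2w_j$. The right-hand side of level $i$ is therefore less than $4w_{j+3}w_j=w_{j+1}^2<\eta$.

For (ii), \eqref{eq:box} gives $|\xi-\xi'|\le2w_j$ and $|\eta'|\le w_{j'}^2\le w_{j+1}^2/16$. Hence $\eta-\eta'>\frac{15}{16}w_{j+1}^2$, and
\begin{align*}
|\zeta-\xi'|=\frac{|\xi-\xi'|\,|\eta'|}{\eta-\eta'}\le\frac{32}{15}\cdot\frac{w_jw_{j'}^2}{w_{j+1}^2}=\frac{32}{15}\cdot\frac{w_{j'}^2}{w_{j+2}}<3w_{j'}.
\end{align*}
The claim follows because $|\xi'-\xi_{j'}|\le w_{j'}$.
\eoproof\end{proof}

\begin{theorem}\label{thm:monotone}
Every representation of $Q_k$ with $M$ inequalities has monotone circuit diameter at least
\begin{align*}
\frac{k-3}{2\log_2(4M)}.
\end{align*}
\end{theorem}

\begin{proof}
Fix a representation and let $D$ be its monotone circuit diameter. For $\sigma\in\{0,1\}^k$, consider the objective
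\begin{align*}
\eta+\Lambda\sum_{i=1}^k(1-2\sigma_i)y_i .
\end{align*}
The sum is minimized over $Q_k$ exactly on $F_\sigma$, so it strictly increases along every feasible direction that leaves $F_\sigma$. There are finitely many vertices and, up to scaling, finitely many circuit directions. For sufficiently large $\Lambda$, the vertex $\vev_\sigma$ is therefore the unique minimizer, and no improving circuit step leaves $F_\sigma$. Hence there is a circuit walk $\veu_\sigma=\vex_0,\dots,\vex_t=\vev_\sigma$ in $F_\sigma$, with $1\le t\le D$, along which $\eta$ strictly decreases. Fix one such walk for each $\sigma$.

The \textit{type} of this walk is the sequence $(L_1,j_1),\dots,(L_t,j_t)$, where $L_r:=\R(\vex_r-\vex_{r-1})$ and $j_r$ is the depth of $\vex_r$. We have $0=j_0\le j_1\le\dots\le j_t=k$. All faces $F_\sigma$ are parallel to the same plane, so by Lemma~\ref{lem:plane} there are at most $(M(k+1))^t$ types of length $t$.

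Fix a type of length $t$, and let $\Sigma$ be the set of all $\sigma$ whose walk has this type. We claim that $|\Sigma|\le4\cdot16^t$. Call the first $\min\{j_r+2,k\}$ entries of $\sigma\in\Sigma$ its \textit{$r$-prefix}. There are at most four $0$-prefixes, and the $t$-prefix is all of $\sigma$. It thus suffices to show that each $r$-prefix extends to at most $16$ different $(r+1)$-prefixes.

First observe that the $r$-prefix determines $\vex_0,\dots,\vex_r$ as points of the plane. By Lemma~\ref{lem:depth}(i), none of the first $r$ steps is blocked by a level greater than $j_r+2$. These steps therefore remain maximal when those levels are removed, and the remaining polygon depends only on the $r$-prefix. The steps start at $(1,1)$, and their directions are determined by $L_1,\dots,L_r$ and by the decrease of $\eta$.

If $j_{r+1}\le j_r+1$, the prefix grows by at most one entry and has at most two extensions. Otherwise, put $j':=j_{r+1}\ge j_r+2$. The $r$-prefix determines the line $\vex_r+L_{r+1}$, and with it the number $\zeta$ in Lemma~\ref{lem:depth}(ii). So the integer
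\begin{align*}
\xi_{j'}/w_{j'}=\sum_{i=1}^{j'}4^{j'-i}\sigma_i
\end{align*}
lies in a prescribed open interval of length $8$. It is congruent to $0$ or $1$ modulo $4$, which leaves at most four values. Each value determines $\sigma_1,\dots,\sigma_{j'}$, and the $(r+1)$-prefix has at most two further entries. This gives at most $16$ extensions and proves the claim.

Finally, $M\ge k+1$, because $Q_k$ is a polytope of dimension $k+2$. Summing over all types yields
\begin{align*}
2^k\le\sum_{t=1}^D4\,\bigl(16M(k+1)\bigr)^t\le8\,(4M)^{2D},
\end{align*}
which is the stated bound.
\eoproof\end{proof}

The polytopes $Q_k$ thus separate the two kinds of walks. With polynomially many inequalities, their circuit diameter can be reduced to two and their monotone circuit diameter to at most $3k+1$, but the latter remains $\Omega(k/\log k)$. A constant monotone circuit diameter requires $2^{\Omega(k)}$ inequalities.

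\end{document}
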